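# Directly Coupled Observers for Quantum Harmonic Oscillators with Zero Covariance Back-action: Optimal Error and Dimension Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a closed quantum harmonic oscillator formed by a plant with a positive semi-definite energy matrix and a directly coupled linear time-invariant observer. The dimension, initial state and output matrix of the observer are designed together with its Hamiltonian, and the coupling strength is unrestricted. Instead of penalizing the coupling, we constrain the back-action itself: the relative deviation of the plant covariances from their free evolution, at all times. For every level of back-action, including zero, we identify the infimum of the discounted mean square estimation error with the value of a convex program. For scalar estimates, stationary plants and one-mode plants, this program reduces to one Lyapunov equation. For a one-mode plant with zero Hamiltonian and a scalar estimate, the best zero back-action observers of dimension $\nu$ leave a fraction $(2+o(1))/\nu$ of the removable error. In every even dimension $n$, there is a plant with which no zero back-action observer of dimension at most $n$ ever becomes correlated. Dimension $n+2$ improves on the zero estimate whenever any dimension does.

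## I. INTRODUCTION

A coherent quantum observer estimates variables of a quantum plant by interacting with it, without measurement. In contrast to a classical filter, it acts back on the plant and has to respect the canonical commutation relations (CCRs). These relations make mean square optimal design nonconvex, as they do in coherent quantum control [1]. Directly coupled observers [2], which form a closed quantum harmonic oscillator (QHO) with the plant, provide the simplest setting for these effects.

Vladimirov and Petersen [3] proposed minimizing a discounted mean square estimation error over such observers. To limit the back-action on the covariance dynamics of the plant, they added a quadratic penalty on the coupling. They derived stationarity conditions, which are most explicit when the observer dimension $\nu$ equals the plant dimension $n$. Their extended paper [4], the closest work to ours, bounds the covariance back-action in terms of the coupling by a small-gain argument and deduces a lower bound for the error. Those estimates pass through the size of the coupling. They leave open how much covariance back-action a given accuracy actually requires.

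We answer this question. Let $P(t)$ be the freely evolving covariance matrix of the plant. An observer has *back-action level* $\delta$ if it changes $P(t)$ by a relative amount of at most $\delta$ at every time, and it is *neutral* if $\delta=0$. Let $e_0$ be the error of the zero estimate, and let $e_*$ be the same expression with $P(t)$ replaced by $\Theta_1P(t)^{-1}\Theta_1^{\rm T}$, where $\Theta_1$ is the CCR matrix of the plant. For plants with positive semi-definite energy matrices, we prove the following.

1. The optimal error at level $\delta$, over all dimensions, is the value of a convex program. It is at least $e_*/(1+\delta)$, and we characterize equality, which holds for scalar estimates, stationary plants and one-mode plants (Theorem 2). For a thermal mode whose variance is $s$ times the vacuum value, the error can thus be brought from $s$ arbitrarily close to $1/s$ with no covariance back-action at any time.
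2. For a one-mode plant with zero Hamiltonian and a scalar estimate, the optimal error of neutral observers of dimension $\nu$ is $e_*+(2+o(1))(e_0-e_*)/\nu$ (Theorem 4). Theorem 1 gives a lower bound with a $1/\nu$ term for all plants. Theorem 3 gives such an upper bound for a class containing the stationary and one-mode plants.
3. The least dimension in which a neutral observer improves on $e_0$, when this is possible at all, is at most $n+2$. For every $n$, there is a plant for which it equals $n+2$ (Theorem 5).

In [3], the initial state and output matrix of the observer are given. Here they are design variables, so our lower bounds hold for each fixed choice of them. Our observers are admissible in the sense of [3], but they generally have indefinite energy matrices and may need strong coupling. We do not claim that they minimize the penalized cost.

Several ingredients are known. At a single instant, the bound behind $e_*$ and its attainment by a purification are forms of the inference variance relation [5] and of the purification formula for quantum Fisher information [6]. Mixing a system with copies of a fixed state is the principle of quantum homogenization [7], [8]. Weak Gaussian catalysts [9] become correlated with another system while their marginal state is restored at the end of an operation. We also use negative-mass and mutually commuting variables as in [10], and lossless Fourier approximations as in [11]. What is new here is the optimal error and dimension when one constant Hamiltonian must keep the plant covariances exactly on their free trajectory.

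Section II formulates the problem. Section III obtains lower bounds, and Section IV describes the basic construction. Section V computes the optimal error. Section VI treats finite dimensions and the disturbance of the plant trajectory. Section VII establishes the sharp convergence rate. Section VIII considers observers which are no larger than the plant, and Section IX concludes.

## II. DIRECTLY COUPLED OBSERVERS WITH CONSTRAINED COVARIANCE BACK-ACTION

We write $\mathbb S_n$ and $\mathbb A_n$ for the real symmetric and antisymmetric matrices of order $n$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. By the covariance matrix of quantum variables we mean the real part of their matrix of second moments.

The plant and the observer have vectors $X$ and $\xi$ of self-adjoint variables, of even dimensions $n$ and $\nu$. The combined vector $\mathcal X$ satisfies $[\mathcal X,\mathcal X^{\rm T}]=2i\Theta$, where $\Theta=\operatorname{diag}(\Theta_1,\Theta_2)$ is antisymmetric and nonsingular. The Hamiltonian $\frac12\mathcal X^{\rm T}R\mathcal X$ generates the dynamics

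$$
\dot{\mathcal X}=\mathcal A\mathcal X,\qquad \mathcal A=2\Theta R,\qquad R=\begin{bmatrix}K&L\\L^{\rm T}&M\end{bmatrix}\in\mathbb S_{n+\nu}.
$$

Hence $\operatorname{Tr}\mathcal A=0$ and $e^{t\mathcal A}\Theta e^{t\mathcal A^{\rm T}}=\Theta$. The initial covariance matrix is $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_k+i\Theta_k\succcurlyeq0$ and therefore $\Sigma_k\succ0$. Every such $\Sigma_2$ is realized by an independently prepared zero-mean Gaussian state. The blocks of $e^{t\mathcal A}\Sigma e^{t\mathcal A^{\rm T}}$ are denoted by $\Sigma_{jk}(t)$.

The data $\Theta_1$, $K\succcurlyeq0$, $\Sigma_1$, $S_1\in\mathbb R^{p\times n}$ and $\tau>0$ are fixed. The matrix $A:=2\Theta_1K$ has an imaginary spectrum, so $e^{tA}$ grows at most polynomially.

An *observer* is a tuple $(\Theta_2,\Sigma_2,L,M,S_2)$ for which $\mathcal A_\tau:=\mathcal A-\frac1{2\tau}I$ is Hurwitz. This is the $\tau$-admissibility of [3]. With $\mathbf E$ the quantum expectation, the *error* of the observer is $\langle\mathbf E(E^{\rm T}E)\rangle$, where

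$$
E:=S_1X-S_2\xi,\qquad \langle h\rangle:=\frac1\tau\int_0^\infty e^{-t/\tau}h(t)\,dt .
$$

Put $P(t):=e^{tA}\Sigma_1e^{tA^{\rm T}}$. The observer has *back-action level* $\delta\geqslant0$ if

$$
-\delta P(t)\preccurlyeq\Sigma_{11}(t)-P(t)\preccurlyeq\delta P(t)\qquad\text{for all }t\geqslant0. \tag{1}
$$

Let $e(\nu,\delta)$ be the infimum of the error over observers of dimension at most $\nu$ satisfying (1). Let $e(\infty,\delta)$ be its limit as $\nu\to\infty$. We abbreviate $\kappa:=1+\delta$.

The symplectic property of $e^{tA}$ gives

$$
\Phi(t):=\Theta_1P(t)^{-1}\Theta_1^{\rm T}=e^{tA}\Phi_0e^{tA^{\rm T}},\qquad
\Lambda(t):=\Phi(t)P(t)^{-1}=e^{tA}\Lambda_0e^{-tA},
$$

where the subscript $0$ indicates initial values. Define

$$
\varphi(t):=\operatorname{Tr}(S_1\Phi(t)S_1^{\rm T}),\qquad e_*:=\langle\varphi\rangle,\qquad e_0:=\langle\operatorname{Tr}(S_1PS_1^{\rm T})\rangle .
$$

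Thus $e_*=\operatorname{Tr}(S_1\Psi S_1^{\rm T})$, where $\Psi$ solves the Lyapunov equation $A\Psi+\Psi A^{\rm T}=(\Psi-\Phi_0)/\tau$.

By Williamson's theorem [12], a linear change of the plant variables gives

$$
\Theta_1=I_{n/2}\otimes J,\qquad \Sigma_1=\operatorname{diag}(s_j)\otimes I_2,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad s_j\geqslant1. \tag{2}
$$

The $j$th mode is *pure* if $s_j=1$ and *mixed* otherwise. In these coordinates $\Phi_0=\operatorname{diag}(1/s_j)\otimes I_2$. Hence $\Phi_0\preccurlyeq s_{\min}^{-2}\Sigma_1\preccurlyeq\Sigma_1$, and similarly $\Theta_2\Sigma_2^{-1}\Theta_2^{\rm T}\preccurlyeq\Sigma_2$.

We call the plant *aligned* if $A\Lambda_0=\Lambda_0A$. This holds for stationary plants, for which $P(t)\equiv\Sigma_1$. It also holds when all $s_j$ are equal, and hence for all one-mode plants.

## III. LOWER BOUNDS FOR THE ESTIMATION ERROR

We begin with a static problem. For $P\in\mathbb S_n$ with $P+i\Theta_1\succcurlyeq0$ and for $\Xi\in\mathbb A_p$, let

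$$
v(P,\Xi):=\min\left\{\operatorname{Tr}(S_1PS_1^{\rm T}-2S_1C+V):\ \begin{bmatrix}P+i\Theta_1&C\\C^{\rm T}&V+i\Xi\end{bmatrix}\succcurlyeq0\right\}, \tag{3}
$$

where $C\in\mathbb R^{n\times p}$ and $V\in\mathbb S_p$. This is the least mean square error of an estimate which commutes with the plant variables and has CCR matrix $\Xi$. It is convex in $\Xi$.

The pair $(0,\|\Xi\|I)$ is feasible in (3). If a feasible pair has objective value $\psi$, then positive semi-definiteness implies

$$
\operatorname{Tr}V\leqslant2\operatorname{Tr}(S_1PS_1^{\rm T})+2\psi . \tag{4}
$$

A bound on $\psi$ therefore bounds $V$, $C$ and $\Xi$. In particular, the minimum is attained.

**Lemma 1.** *Let $U:=S_1\Theta_1P^{-1}$. Then $v(P,\Xi)\geqslant\operatorname{Tr}(UPU^{\rm T})$, with equality if and only if $\Xi=U\Theta_1U^{\rm T}-S_1\Theta_1S_1^{\rm T}$.*

*Proof.* Write the block matrix in (3) as $\mathcal R+i\mathcal T$ with real $\mathcal R$ and $\mathcal T$. Put $Y:=[S_1,\,-I]$ and $Z:=[U,\,0]$. The objective is $\operatorname{Tr}(Y\mathcal RY^{\rm T})$, and $Z\mathcal RZ^{\rm T}=Y\mathcal TZ^{\rm T}=UPU^{\rm T}$. Therefore

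$$
0\leqslant\operatorname{Tr}\big((Y-iZ)(\mathcal R+i\mathcal T)(Y+iZ)^{\rm T}\big)=\operatorname{Tr}(Y\mathcal RY^{\rm T})-\operatorname{Tr}(UPU^{\rm T}).
$$

Equality forces $\mathcal RY^{\rm T}=\mathcal TZ^{\rm T}$ and $\mathcal RZ^{\rm T}=-\mathcal TY^{\rm T}$. Then $Y\mathcal TY^{\rm T}=Z\mathcal RY^{\rm T}=Z\mathcal TZ^{\rm T}$, which is the stated formula for $\Xi$.

It remains to exhibit a case of equality. Let $N:=(I-\Theta_1P^{-1}\Theta_1^{\rm T}P^{-1})^{1/2}$, and consider variables $(X,\zeta)$ with the matrix of second moments

$$
\begin{bmatrix}P+i\Theta_1&NP\\NP&P-i\Theta_1\end{bmatrix}. \tag{5}
$$

In Williamson coordinates for $P$, this matrix is unitarily equivalent to a direct sum of blocks with diagonal entries $s_j\pm1$, $s_j\mp1$ and off-diagonal entries $(s_j^2-1)^{1/2}$. It is thus positive semi-definite. The covariance matrix of $X-N\zeta$ is $\Theta_1P^{-1}\Theta_1^{\rm T}$, so the estimate $S_1N\zeta$ gives equality. ∎

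The next bound adds the effect of a finite observer dimension. The trace argument in its proof is a matrix version of a classical endpoint inequality for exponential sums (see [13]).

**Theorem 1.** *For every plant, every $\nu$ and every $\delta\geqslant0$,*

$$
e(\nu,\delta)\geqslant\frac{e_*}{1+\delta}+\frac1{n+\nu}\Big(\operatorname{Tr}\sqrt{S_1(\Sigma_1-\Phi_0)S_1^{\rm T}}\Big)^2 .
$$

*Proof.* The matrix $\widetilde\Sigma:=\operatorname{diag}(\Phi_0,\Sigma_2)$ satisfies $\widetilde\Sigma\succcurlyeq\Theta\Sigma^{-1}\Theta^{\rm T}$. Expanding $\|Y\Theta\Sigma^{-1/2}\pm Z\Sigma^{1/2}\|_2^2\geqslant0$ gives

$$
\operatorname{Tr}(Y\widetilde\Sigma Y^{\rm T})+\operatorname{Tr}(Z\Sigma Z^{\rm T})\geqslant2|\operatorname{Tr}(Y\Theta Z^{\rm T})| \tag{6}
$$

for all real $p\times(n+\nu)$ matrices $Y$ and $Z$. With $S:=[S_1,\,-S_2]$, take

$$
Y:=Se^{t\mathcal A},\qquad Z:=\kappa^{-1}[S_1\Theta_1P(t)^{-1},\ 0]\,e^{t\mathcal A}. \tag{7}
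$$

Then $\operatorname{Tr}(Y\Theta Z^{\rm T})=\varphi/\kappa$, and (1) yields $\operatorname{Tr}(Z\Sigma Z^{\rm T})\leqslant\varphi/\kappa$. With $\Delta:=\Sigma-\widetilde\Sigma=\operatorname{diag}(\Sigma_1-\Phi_0,0)$, it follows that

$$
\mathbf E(E^{\rm T}E)=\operatorname{Tr}(Y\Sigma Y^{\rm T})\geqslant\varphi/\kappa+\operatorname{Tr}(Y\Delta Y^{\rm T}).
$$

For $\epsilon>0$, let $Q\succ0$ solve $\mathcal A_\tau^{\rm T}Q+Q\mathcal A_\tau+(S^{\rm T}S+\epsilon I)/\tau=0$. Multiply by $Q^{-1}$ and take the trace. Since $\operatorname{Tr}\mathcal A=0$, we obtain $\operatorname{Tr}(SQ^{-1}S^{\rm T})\leqslant n+\nu$. Hence

$$
\|S\Delta^{1/2}\|_1^2\leqslant\|SQ^{-1/2}\|_2^2\,\|Q^{1/2}\Delta^{1/2}\|_2^2\leqslant(n+\nu)\operatorname{Tr}(Q\Delta).
$$

As $\epsilon\to0$, the last trace tends to $\langle\operatorname{Tr}(Y\Delta Y^{\rm T})\rangle$, which proves the claim. ∎

## IV. OBSERVERS BUILT FROM COPIES OF THE PLANT

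Consider $m$ mutually commuting *cells* $(X^{(k)},\zeta^{(k)})$, each with the nonsingular CCR matrix $\Theta_c:=\operatorname{diag}(\Theta_1,\Theta_\zeta)$. The plant is $X^{(1)}=X$, and all other variables belong to the observer. Let $G\in\mathbb A_m$, and let $A_\zeta\in\Theta_\zeta\mathbb S_{\dim\zeta}$ have an imaginary spectrum. Define

$$
\mathcal A:=G\otimes I+I_m\otimes\operatorname{diag}(A,A_\zeta),\qquad f(t):=(e^{tG})_{11}. \tag{8}
$$

**Lemma 2.** *Suppose that, initially, the cells are uncorrelated, $\zeta^{(1)}$ is uncorrelated with $X$, and each of $X^{(2)},\ldots,X^{(m)}$ has covariance matrix $\kappa\Sigma_1$. Then (8) defines an observer with back-action level $\delta$, whatever the correlations inside cells $2,\ldots,m$.*

*Proof.* The matrix $G\otimes\Theta_c^{-1}$ is symmetric, and so is $R=\frac12(I_m\otimes\Theta_c^{-1})\mathcal A$. The plant block of $R$ equals $K$, because $G_{11}=0$. The two terms in (8) commute, so

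$$
e^{t\mathcal A}=e^{tG}\otimes\operatorname{diag}(e^{tA},e^{tA_\zeta}),
$$

and $\mathcal A$ has an imaginary spectrum. Since $e^{tG}$ is orthogonal, $\Sigma_{11}(t)=(\kappa-\delta f(t)^2)P(t)$, with $f^2\leqslant1$. ∎

Any even trigonometric polynomial with $m$ frequencies and nonnegative coefficients summing to one can serve as $f$. Indeed, it equals $u^{\rm T}e^{tG}u$ for a unit vector $u$ and a matrix $G$ with diagonal blocks $\omega J$ and possibly $0$. An orthogonal change of basis makes $u$ the first basis vector.

We will use the Dirichlet kernel

$$
d_m(t):=\frac1m\sum_{j=1}^me^{i(j-\frac{m+1}2)t}=\frac{\sin(mt/2)}{m\sin(t/2)} .
$$

For a continuous, polynomially bounded function $h$, the Riemann–Lebesgue lemma gives

$$
\lim_{g\to\infty}\langle d_m(g\,\cdot)^2h\rangle=\langle h\rangle/m. \tag{9}
$$

## V. OPTIMAL ERROR AT A GIVEN LEVEL OF BACK-ACTION

The CCR matrix $S_2\Theta_2S_2^{\rm T}$ of the estimate is constant in time. In the limit of large dimension, this is the only restriction that time invariance places on the error.

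**Theorem 2.** *For every plant and every $\delta\geqslant0$,*

$$
e(\infty,\delta)=\inf_{\Xi\in\mathbb A_p}\big\langle v\big((1+\delta)P(\cdot),\Xi\big)\big\rangle\geqslant\frac{e_*}{1+\delta}. \tag{10}
$$

*The last inequality is an equality if and only if $S_1\Lambda(t)\Theta_1S_1^{\rm T}$ does not depend on $t$. This is the case if $p=1$ or if the plant is aligned.*

*Proof. Lower bound.* Given an observer satisfying (1), put $\Xi:=S_2\Theta_2S_2^{\rm T}$. To the matrix of second moments of $(X(t),S_2\xi(t))$, add

$$
\begin{bmatrix}I\\S_1\end{bmatrix}\big(\kappa P(t)-\Sigma_{11}(t)\big)\begin{bmatrix}I\\S_1\end{bmatrix}^{\rm T}\succcurlyeq0 .
$$

The result is feasible for $v(\kappa P(t),\Xi)$. Its objective value is still $\mathbf E(E^{\rm T}E)$, because $[S_1,\,-I]$ annihilates the added term. Averaging over time shows that $e(\infty,\delta)$ is at least the infimum in (10).

*Upper bound.* Fix $\Xi$, and let $\mathcal F$ be the feasible set for $v(\kappa\Sigma_1,\Xi)$. Congruence by $\operatorname{diag}(e^{tA},I)$ gives

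$$
v(\kappa P(t),\Xi)=\min_{(C,V)\in\mathcal F}\psi(t;C,V),\qquad
\psi(t;C,V):=\operatorname{Tr}(\kappa S_1P(t)S_1^{\rm T}-2S_1e^{tA}C+V).
$$

Fix $T>0$. By (4), the pair $(0,\|\Xi\|I)$ and all minimizers for $t\in[0,T]$ lie in a compact set $\mathcal F_T\subset\mathcal F$ whose size grows at most polynomially in $T$. In particular, $v(\kappa P(t),\Xi)$ is continuous in $t$.

Take an odd $m$ and put $t_k:=(k-1)T/m$. Let $(C_1,V_1):=(0,\|\Xi\|I)$, and for $k\geqslant2$ let $(C_k,V_k)$ be a minimizer at time $t_k$. In Lemma 2, take $\zeta=(z,y)$ of dimension $2p$, with

$$
\Theta_\zeta=\begin{bmatrix}\Xi&I\\-I&0\end{bmatrix},\qquad A_\zeta=0 .
$$

Initially, let $z^{(k)}$ have covariance matrix $V_k+\epsilon I$ and cross-covariance $C_k$ with $X^{(k)}$, where $\epsilon>0$. Let $y^{(k)}$ be uncorrelated with them and have covariance matrix $I/\epsilon$. The resulting matrix of second moments is positive semi-definite, since $\left[\begin{smallmatrix}\epsilon&i\\-i&1/\epsilon\end{smallmatrix}\right]\succcurlyeq0$. The estimate is $z^{(1)}$.

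The real circulant matrices with entries $d_m(2\pi(t+t_j-t_k)/T)$ have eigenvalues $e^{2\pi irt/T}$, $|r|\leqslant(m-1)/2$, in the Fourier basis. They therefore form a group $e^{tG}$ with $G\in\mathbb A_m$. For this $G$,

$$
\mathbf E(E(t)^{\rm T}E(t))\leqslant p\epsilon+\sum_{k=1}^md_m\big(2\pi(t-t_k)/T\big)^2\,\psi(t;C_k,V_k).
$$

The weights in the sum add up to one. For $t\in(0,T)$, the total weight of the $t_k$ outside any fixed neighbourhood of $t$ is $O(1/m)$. By equicontinuity over $\mathcal F_T$, the sum converges boundedly to $v(\kappa P(t),\Xi)$ on $(0,T)$. For $t\geqslant T$, it is bounded by a polynomial in $t$ which is independent of $m$ and $T$. Letting $m\to\infty$, then $T\to\infty$ and $\epsilon\to0$, proves the first equality in (10).

*Closed form.* By Lemma 1, $v(\kappa P(t),\Xi)\geqslant\varphi(t)/\kappa$, with equality exactly at

$$
\Xi_*(t):=\kappa^{-2}S_1\Lambda(t)\Theta_1S_1^{\rm T}-S_1\Theta_1S_1^{\rm T}.
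$$

If $\Xi_*$ is constant, the infimum is therefore $e_*/\kappa$.

Conversely, suppose the infimum is $e_*/\kappa$. After passing to a subsequence, a minimizing sequence $\Xi_j$ satisfies $v(\kappa P(t),\Xi_j)\to\varphi(t)/\kappa$ for almost every $t$. For such $t$, the $\Xi_j$ and the corresponding minimizers are bounded by (4), and each limit point gives equality in Lemma 1. Hence $\Xi_j\to\Xi_*(t)$ for almost every $t$, and the continuous function $\Xi_*$ is constant.

Finally, $\Xi_*=0$ if $p=1$, and $\Lambda(t)\equiv\Lambda_0$ for aligned plants. ∎

Lemma 1 uses only second moments at one instant. The bound $e_*/(1+\delta)$ thus also holds for nonlinear and time-varying observers which satisfy (1) and whose estimates commute with $X$. In the equality cases of Theorem 2, such observers offer no improvement. On the other hand, for $S_1=I$ the inequality in (10) is strict whenever the plant is not aligned.

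## VI. FINITE DIMENSIONS AND DISTURBANCE OF THE PLANT TRAJECTORY

The observers above replace the fluctuations of the plant by statistically identical ones. To see how much of this replacement is necessary, we also consider the constraint

$$
\operatorname{Re}\mathbf E\big((X(t)-e^{tA}X_0)(X(t)-e^{tA}X_0)^{\rm T}\big)\preccurlyeq\theta P(t)\qquad\text{for all }t\geqslant0. \tag{11}
$$

Let $\widehat e(\theta)$ be the infimum of the error over neutral observers of all dimensions satisfying (11).

**Theorem 3.** *Suppose the plant is aligned. Then, for $\nu\geqslant n$ and $0<\theta\leqslant2$,*

$$
e(\nu,0)\leqslant e_*+\frac{2(e_0-e_*)}{\lfloor(n+\nu)/(2n)\rfloor},\qquad\qquad
\frac{e_*}{\theta+s_{\min}^{-2}}\leqslant\widehat e(\theta)\leqslant\frac{2e_*}\theta .
$$

*Proof.* Apply Lemma 2 with $\kappa=1$, $\Theta_\zeta=-\Theta_1$ and $A_\zeta=A$. Prepare cells $2,\ldots,m$ according to (5) with $P=\Sigma_1$, and give $\zeta^{(1)}$ the covariance matrix $\Sigma_1$. The observer has dimension $2nm-n$.

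Let $u$ be the first basis vector of $\mathbb R^m$, and let $\gamma\in\mathbb R^m$ satisfy $\gamma^{\rm T}u=1$. Then

$$
E:=S_1\sum_{k=1}^m\gamma_k\big(X^{(k)}-N\zeta^{(k)}\big)
$$

has the required form $S_1X-S_2\xi$. By alignment, $N$ commutes with $A$. The initial covariance matrix of $X^{(k)}-N\zeta^{(k)}$ is $\Phi_0$ for $k\geqslant2$ and $2\Sigma_1-\Phi_0$ for $k=1$. Therefore

$$
\mathbf E(E^{\rm T}E)=|\gamma|^2\varphi(t)+2(\gamma^{\rm T}e^{tG}u)^2\operatorname{Tr}\big(S_1(P(t)-\Phi(t))S_1^{\rm T}\big). \tag{12}
$$

The choice $\gamma=u$ and $f(t)=d_m(gt)$, together with (9), proves the bound on $e(\nu,0)$.

Next, take an antisymmetric $G'$ and a unit vector $u'$ with $u'^{\rm T}e^{tG'}u'=d_\ell(gt)^2$. Up to an orthogonal change of basis, put

$$
G=\operatorname{diag}(0,G'),\qquad u=\big(\sqrt{1-\theta/2},\ \sqrt{\theta/2}\,u'\big),\qquad\gamma=\big(0,\ \sqrt{2/\theta}\,u'\big).
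$$

Then $f\geqslant1-\theta/2$. The left-hand side of (11) equals $2(1-f)P$, so (11) holds. Also $|\gamma|^2=2/\theta$ and $(\gamma^{\rm T}e^{tG}u)^2\leqslant d_\ell(gt)^2$. Letting $g\to\infty$ and then $\ell\to\infty$ in (12) gives $\widehat e(\theta)\leqslant2e_*/\theta$.

For the lower bound, write $X(t)=F_1X_0+F_2\xi_0$. Neutrality gives $F_1\Phi_0F_1^{\rm T}\preccurlyeq s_{\min}^{-2}P(t)$, and (11) gives $F_2\Sigma_2F_2^{\rm T}\preccurlyeq\theta P(t)$. Use (7) with $\kappa$ replaced by $\kappa':=\theta+s_{\min}^{-2}$. Then $\operatorname{Tr}(Z\widetilde\Sigma Z^{\rm T})\leqslant\varphi/\kappa'$. Inequality (6), with $Y$ and $Z$ interchanged, yields $\operatorname{Tr}(Y\Sigma Y^{\rm T})\geqslant\varphi/\kappa'$. ∎

By Theorems 1 and 3, $e(\nu,0)-e_*$ has exact order $1/\nu$ for aligned plants with $S_1(\Sigma_1-\Phi_0)S_1^{\rm T}\neq0$.

For a quadrature of a thermal mode with variance $s$ in vacuum units, take $\theta=1/s$. A neutral observer can then disturb each quadrature by at most one unit in mean square while its error approaches two units, however large $s$ is.

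## VII. SHARP CONVERGENCE RATE FOR A ONE-MODE PLANT

We now determine the constant in the $1/\nu$ law for a one-mode plant with zero Hamiltonian. It is twice the constant in Theorem 1 and a quarter of that in Theorem 3, so both sides require new arguments.

**Theorem 4.** *Let $n=2$, $K=0$ and $p=1$. Then, as $\nu\to\infty$,*

$$
e(\nu,0)=e_*+\frac{2(e_0-e_*)}\nu\Big(1+O\Big(\frac{\ln\nu}{\sqrt\nu}\Big)\Big).
$$

*Proof.* The claim is trivial if $e_0=e_*$. Otherwise, by (2), a rotation and a scaling of $S_1$, we may assume $\Theta_1=J$, $\Sigma_1=sI_2$ and $S_1=[1,\,0]$, with $s>1$. Then $e_*=1/s$ and $e_0-e_*=\sigma:=s-1/s$.

*Lower bound.* Consider a neutral observer of dimension $\nu$ with error $1/s+x$, and let $\mu:=\nu/2+1$. Put

$$
D(t):=E(t)+iX_2(t)/s=a(t)\mathcal X_0,
$$

where $a(t)$ is a complex row vector. Since $[E,X_2]=2i$ and $\mathbf EX_2^2=s$,

$$
\langle\mathbf E(D^\dagger D)\rangle=x,\qquad\langle\mathbf E(DD^\dagger)\rangle=x+4/s .
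$$

Let $\Gamma:=\Sigma+i\Theta\succcurlyeq0$. Keeping only the plant block in $\mathbf E(D^\dagger D)=\overline a\,\Gamma a^{\rm T}$ gives

$$
\mathbf E(D^\dagger D)\geqslant s|a_1|^2+s|a_2|^2-2|a_1a_2|\geqslant\sigma|a_1|^2. \tag{13}
$$

On $L^2(\mathbb R_+,\tau^{-1}e^{-t/\tau}dt)$, consider the finite-rank integral operators with kernels

$$
k(t,t'):=[D(t),D(t')^\dagger]=2a(t)(i\Theta)a(t')^*,\qquad l(t,t'):=[D(t),D(t')].
$$

Both kernels depend only on $t-t'$, by the symplectic property. We need three facts about them.

First, $k$ is self-adjoint with trace $4/s$. It has at most $\mu$ positive eigenvalues, because $i\Theta$ has exactly $\mu$.

Second, $l$ is the difference between the kernel $a(t)\Gamma a(t')^{\rm T}$ and its transpose. Splitting $\Gamma=\Gamma^{1/2}\Gamma^{1/2}$ factors this kernel into operators with Hilbert–Schmidt norms $\sqrt{x+4/s}$ and $\sqrt x$. Hence

$$
\|l\|_1\leqslant2\sqrt{x(x+4/s)}. \tag{14}
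$$

Third, $(k-l)(t,0)=[D(t),-2iX_2(0)/s]=4a_1(t)/s$. Let the subscript $>$ denote the restriction of a kernel to $t>t'$. Integration along the diagonals and (13) give

$$
\|(k-l)_>\|_2^2=\tfrac12\big\langle|4a_1/s|^2\big\rangle\leqslant(4/s)^2\frac x{2\sigma}. \tag{15}
$$

Let $\Pi$ be the orthogonal projection onto the positive spectral subspace of $k$. Then $\Pi=\Pi_>+\Pi_>^*$ and $\|\Pi_>\|_2^2\leqslant\mu/2$. We claim that

$$
\|\Pi_>\|\leqslant j+1,\qquad j:=\lceil\log_2\mu\rceil. \tag{16}
$$

This follows from the standard dyadic argument for triangular truncation (cf. [14]). Divide $\mathbb R_+$ into $2^j$ consecutive intervals, on each of which $\Pi(t,t)$ has weighted integral at most one. Each diagonal block of $\Pi$ then has Hilbert–Schmidt norm at most one, so the block-diagonal part of $\Pi_>$ has operator norm at most one. The remainder splits into $j$ dyadic levels. Each level is a direct sum of rectangular blocks of $\Pi$ and so has norm at most one. This proves (16).

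Combining (14)–(16), we obtain

$$
\frac4s\leqslant\operatorname{Tr}(k\Pi)=2\operatorname{Re}\operatorname{Tr}(k\Pi_>^*)
\leqslant2\|(k-l)_>\|_2\|\Pi_>\|_2+2\|l\|_1\|\Pi_>\|,
$$

and therefore

$$
1\leqslant\sqrt x\,\Big(\sqrt{\mu/\sigma}+s(j+1)\sqrt{x+4/s}\Big).
$$

Thus $x\geqslant(\sigma/\mu)\big(1-O(\mu^{-1/2}\ln\mu)\big)$. Smaller observers are covered by appending uncoupled modes.

*Upper bound.* Let $\ell$ be odd, $m:=\ell^2$, and choose $G\in\mathbb A_m$ with $(e^{tG})_{11}=f(t)=d_m(t)$. Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $j$ and $\ell j$, where $|j|<\ell$ is an integer. Its dimension is $r=4\ell-3$. Identify $\mathcal V$ with $\mathbb R^r$, and let $\Omega$ represent differentiation and $u^{\rm T}$ evaluation at $0$.

The observer consists of modes $B^{(2)},\ldots,B^{(m)}$, each with CCR matrix $J$, together with $r$ positions $y$ and their momenta $\varpi$, where $[y,\varpi^{\rm T}]=2iI$. The estimate is $z:=u^{\rm T}y$. Replacing $X$ and $\varpi$ by

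$$
B^{(1)}:=(X_1-z,\ X_2),\qquad\varpi':=\varpi+uX_2
$$

preserves the CCRs. Stack the $B^{(k)}$ into a vector $B$ and take the Hamiltonian

$$
\tfrac14B^{\rm T}(G\otimes J^{-1})B+\tfrac14\big(\varpi'^{\rm T}\Omega y+y^{\rm T}\Omega^{\rm T}\varpi'\big).
$$

It has no term quadratic in $X$, as required by $K=0$. It generates $\dot B=(G\otimes I_2)B$, $\dot y=\Omega y$ and $\dot\varpi'=-\Omega^{\rm T}\varpi'$, so the spectrum is imaginary.

Prepare $B^{(2)},\ldots,B^{(m)}$ independently, with covariance matrix $\operatorname{diag}(1/s,s)$. Independently of them, $y(0)$ can be given any positive definite covariance matrix, with the inverse matrix for $\varpi(0)$. Put $\epsilon:=\mathbf Ez(0)^2$. Since $E=B_1^{(1)}$ and $X_1=E+z$,

$$
\mathbf EE^2=\frac1s+(\sigma+\epsilon)f^2,\qquad
\mathbf EX_1^2=\frac1s+\sigma f^2+\mathbf E\big(z(t)-f(t)z(0)\big)^2,
$$

while $\mathbf EX_2^2=s$ and $\operatorname{Re}\mathbf E(X_1X_2)=0$.

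Let the entries of $\chi(t)$ be a basis of $\mathcal V_0:=\{h\in\mathcal V:h(0)=0\}$. Write $z(t)=z(0)+\chi(t)^{\rm T}\widetilde y$, and take $\widetilde y$ uncorrelated with $z(0)$, with covariance matrix $Q$. Neutrality then requires a matrix $Q\succ0$ such that

$$
\chi^{\rm T}Q\chi=\sigma(1-f^2)-\epsilon(1-f)^2=(\sigma+\epsilon)(1-f^2)-2\epsilon(1-f). \tag{17}
$$

The right-hand side has degree of order $\ell^2$, whereas only $O(\ell)$ functions are available. To solve (17), we use the identity

$$
2(1-h_1h_2)=(h_1-h_2)^2+\sum_{q=1}^2\sum_j\widehat h_q(j)\,|e^{ijt}-h_q(t)|^2 .
$$

It holds for real even trigonometric polynomials $h_1,h_2$ whose Fourier coefficients sum to one, because the inner sum equals $1-h_q^2$.

Since $f(t)=d_\ell(t)d_\ell(\ell t)$, the choice $h_1=d_\ell(t)$, $h_2=d_\ell(\ell t)$ expresses $1-f$ as a sum of squares of elements of $\mathcal V_0$. Thus $1-f=\chi^{\rm T}Q_1\chi$ for some symmetric $Q_1$.

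The choice $h_1=d_\ell(t)^2$, $h_2=d_\ell(\ell t)^2$ similarly gives $1-f^2=\chi^{\rm T}Q_2\chi$. In this case every frequency of $\mathcal V$ occurs with a positive coefficient. The functions $\cos jt-h_q$ and $\sin jt$ appearing in the sum therefore span $\mathcal V_0$, so $Q_2\succ0$. Hence $Q:=(\sigma+\epsilon)Q_2-2\epsilon Q_1$ is positive definite for small $\epsilon>0$ and solves (17).

We have obtained a neutral observer of dimension $2(m-1)+2r=2\ell^2+8\ell-8$. Multiplying its Hamiltonian by $g$ preserves neutrality. By (9), the error tends to $1/s+\sigma/\ell^2$ as $g\to\infty$ and $\epsilon\to0$. The largest odd $\ell$ allowed by $\nu$ satisfies $\ell^2=\nu/2-O(\sqrt\nu)$, which completes the proof. ∎

## VIII. OBSERVERS NO LARGER THAN THE PLANT

The nondegenerate stationary points in [3, Theorem 2] have $\nu=n$ and a nonsingular coupling matrix. Under the neutrality constraint, this dimension is in the worst case exactly one mode too small. Note that if $e_0=e_*$, then no neutral observer improves on $e_0$, by Theorem 1.

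**Theorem 5.**

*(a) If $e_0>e_*$, then $e(n+2,0)<e_0$.*

*(b) If the plant has at most one mixed mode, then every neutral observer with $\nu=n$ and $\det L\neq0$ satisfies $\Sigma_{12}(t)\equiv0$.*

*(c) For every even $n$, there is a plant with $K\succ0$ for which every neutral observer with $\nu\leqslant n$ satisfies $\Sigma_{12}(t)\equiv0$. For this plant and every $S_1\neq0$, we have $e(n,0)=e_0>e(n+2,0)$.*

*Proof.* We work in the coordinates (2).

(a) Let $\iota_j\in\mathbb R^{n\times2}$ be the embedding of the $j$th mode. Since $e_0>e_*$, there is a mixed mode $j$ with $S_1e^{tA}\iota_j\not\equiv0$. Use Lemma 2 with $\kappa=1$, $m=2$, $G=gJ$ and no variables $\zeta^{(k)}$. Append one uncoupled mode $\zeta$ with zero Hamiltonian, correlated with the $j$th mode of $X^{(2)}$ as in (5). This observer is neutral and has dimension $n+2$, and

$$
\langle\mathbf E(S_1X\zeta^{\rm T})\rangle=\sqrt{s_j^2-1}\,\big\langle\sin(gt)\,S_1e^{tA}\iota_j\big\rangle .
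$$

By uniqueness of the sine transform, this matrix is nonzero for some $g$. A small positive multiple of it, applied to $\zeta$, gives an estimate with error below $e_0$.

(b) Consider first a neutral observer of any dimension. Put $b:=2\Theta_1L$, $c:=2\Theta_2L^{\rm T}$, $\alpha:=2\Theta_2M$ and $W:=b\Sigma_{21}$. The covariance equations give

$$
\dot\Sigma_{11}=A\Sigma_{11}+\Sigma_{11}A^{\rm T}+W+W^{\rm T},
$$

so $W$ is antisymmetric. They also give

$$
\dot W=bcP+b\alpha\Sigma_{21}+WA^{\rm T}+b\Sigma_{22}b^{\rm T}. \tag{18}
$$

The variables $e^{-tA}X(t)$ have the matrix of second moments $\Sigma_1+i\Theta_1$. By positive semi-definiteness, the real matrix $\Sigma_{21}(t)e^{-tA^{\rm T}}$ annihilates the kernel of $\Sigma_1+i\Theta_1$. The real and imaginary parts of the vectors in this kernel span the pure modes. Hence the antisymmetric matrix $e^{-tA}We^{-tA^{\rm T}}$ is supported on one mode, say the first:

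$$
W(t)=w(t)\,e^{tA}\iota_1J\iota_1^{\rm T}e^{tA^{\rm T}},\qquad 2w=\operatorname{Tr}(\Theta_1^{-1}W),\qquad w(0)=0 .
$$

Multiply (18) by $\Theta_1^{-1}$ and take the trace. Note that $\Theta_1^{-1}bc=4L\Theta_2L^{\rm T}$ and $A^{\rm T}\Theta_1^{-1}=-2K$. Three of the four terms thus pair a symmetric matrix with an antisymmetric one and vanish, leaving

$$
2\dot w=\operatorname{Tr}(\Theta_1^{-1}b\alpha\Sigma_{21}). \tag{19}
$$

If $b$ is square and nonsingular, then $\Sigma_{21}=b^{-1}W$, and (19) is a homogeneous linear equation for $w$. Therefore $w\equiv0$ and $\Sigma_{21}\equiv0$.

(c) We continue with a neutral observer of any dimension for a plant with one mixed mode. Let $\mathcal U$ be the range of $b$. We first show that

$$
\Sigma_1\Theta_1^{-1}\mathcal U=\mathcal U,\qquad\dot P(0)\Theta_1^{-1}\mathcal U\subset\mathcal U. \tag{20}
$$

By (19), $\dot w(0)=0$, so $\dot W(0)=0$. Then (18) gives $\Sigma_1(bc)^{\rm T}=-b\Sigma_2b^{\rm T}$, and the right-hand side has range $\mathcal U$. The range of $(bc)^{\rm T}$ lies in that of $c^{\rm T}$, which is $\Theta_1^{-1}\mathcal U$. Comparing dimensions shows that these two ranges coincide and proves the first relation in (20).

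Now let $y\perp\mathcal U$. Then $b^{\rm T}y=0$, and the first relation gives $c\Sigma_1y=0$. Hence $\dot\Sigma_{21}(0)y=(c\Sigma_1+\Sigma_2b^{\rm T})y=0$. Also $Wy=-W^{\rm T}y=0$ at all times. Differentiating (18) therefore yields

$$
0=\ddot W(0)y=bc\dot P(0)y,
$$

which proves the second relation in (20).

To construct the plant, list the positions before the momenta. Let $F:=\operatorname{diag}(2,1,\ldots,1)$ have order $n/2$. Let $H$ be the matrix of the same order with entries $\frac12$ next to the main diagonal and zeros elsewhere, so that $\|H\|<1$. Take

$$
\Theta_1=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad\Sigma_1=\operatorname{diag}(F,F),\qquad K=\tfrac12\operatorname{diag}(I+H,I)\succ0 .
$$

This is a chain of oscillators in which only the first one is mixed, and

$$
\dot P(0)=-\begin{bmatrix}0&FH\\HF&0\end{bmatrix}.
$$

Since $(\Sigma_1\Theta_1^{-1})^2=-\Sigma_1^2$, the first relation in (20) makes $\mathcal U$ invariant under the projection $(\Sigma_1^2-I)/3$ onto the first mode and under $\Theta_1$. The second then makes it invariant under $\dot P(0)$. These three matrices are symmetric or antisymmetric, so they also preserve $\mathcal U^\perp$.

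One of the subspaces $\mathcal U$, $\mathcal U^\perp$ has a nonzero projection onto the first mode and hence contains that mode. If it contains modes $1,\ldots,j$, then applying $\dot P(0)$ to the $j$th momentum axis shows that it contains the $(j+1)$th position axis. By invariance under $\Theta_1$, it contains mode $j+1$. By induction, $\mathcal U=\{0\}$ or $\mathcal U=\mathbb R^n$.

Thus, if $\nu\leqslant n$, then either $L=0$ or part (b) applies. In both cases $\Sigma_{12}\equiv0$, and the error is $e_0+\langle\operatorname{Tr}(S_2\Sigma_{22}S_2^{\rm T})\rangle\geqslant e_0$.

Finally, the only $A$-invariant subspace containing the first mode of the chain is $\mathbb R^n$. Hence $S_1e^{tA}\iota_1\not\equiv0$ for every $S_1\neq0$, so $e_0>e_*$ and part (a) applies. ∎

For any one-mode plant, $\Sigma_1\Theta_1^{-1}$ has no real eigenvectors, so (20) excludes coupling matrices of rank one. Every one-mode plant in a mixed state, with $S_1\neq0$, therefore needs exactly two observer modes for a neutral improvement on the zero estimate.

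## IX. CONCLUSION

For linear plants with positive semi-definite energy matrices, we have determined the optimal discounted error of directly coupled observers under a bound on the covariance back-action, with the observer state, output matrix and coupling strength left free. Accuracy and covariance back-action do not conflict until the error reaches a threshold. For scalar estimates and aligned plants, this threshold is $e_*$, and beyond it the trade-off is exactly $e_*/(1+\delta)$. We have also found the worst-case dimension $n+2$ at which neutral observers become useful, and the sharp $2/\nu$ convergence law for a one-mode plant with zero Hamiltonian and a scalar estimate. The convergence rate for plants which are not aligned and the exact value of $\widehat e(\theta)$ remain open.
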